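# Switching Objectives without Restarts: A Universal Algorithm and the Price of a Switch

Claude

*Autonomous unpublished manuscript*

***Abstract*—When several objectives are available, optimizing them one after another on the same individual can be exponentially faster than optimizing any one of them. This paper determines what it costs not to know the right objectives and the right switching times.**

**The underlying algorithm is an elitist (1+1) algorithm with uniform initialization and a symmetric mutation that leaves the parent unchanged with probability at least 1/4, such as the (1+1) EA. Suppose that each of $K$ objectives takes at most $L$ values, and that some fixed schedule with $s$ switches and length $t$ finds a target optimum with probability $p$. Let $T=t/p$. A parameter-free algorithm that stores one individual is shown to need at most $CKT\log^2T\,(CK\sqrt L\log^{3/2}T)^s$ iterations in expectation, where $C$ is an absolute constant. Up to logarithms of $T$, a switch thus costs a factor of $K\sqrt L$, regardless of the phase lengths and of the size of the search space. A lower bound shows that every black-box algorithm loses a factor of $\Omega(K\sqrt L)$ per switch in the worst case, provided that $L$ and the dimension are large enough.**

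## I. Introduction

The switch-and-restart algorithm (SaRA) of Buzdalov [1] receives $K$ objectives, one of which is the target. It keeps one instance of an optimizer in memory and finds a target optimum at most $4K$ times more slowly, in expectation, than the best single objective does. To obtain this guarantee, it discards the current individual at every switch. The same paper shows that keeping the individual may help or may be fatal, and gives no guarantee for that case.

However, an important reason to introduce extra objectives is that different ones help at different stages of a run [2], [4]. The natural competitor of a selection method is therefore the best *sequence* of objectives, each continuing from the point where the previous one stopped.

To match such a sequence, a method has to find the switching times as well as the objectives. Guessing the times exactly costs a factor of up to $KT$ per switch, where $T$ is the running time of the competitor. Rounding them to powers of two does not work, because a phase that is too long can be as harmful as one that is too short.

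This paper shows that, for elitist (1+1) algorithms with uniform initialization and lazy symmetric mutation, the worst-case price of a switch is

$$K\sqrt L$$

up to logarithms of $T$. Here $L$ bounds the number of strict improvements in a phase, so the number of objective values is always an admissible choice. No assumption is made on the landscapes, and plateaus may be arbitrarily large.

The upper bound (Theorem 3) is attained by a single algorithm that knows none of $s$, $L$ and $T$ and does not learn. The lower bound (Theorem 4) applies to all black-box algorithms, including those that learn and have unlimited memory. It is proved for randomized local search and for the (1+1) EA as underlying algorithms, under explicit size conditions.

Section II reviews earlier work. Section III defines the model and the algorithm. Section IV compares phases of fixed and of geometric length. Section V proves the upper and lower bounds. Section VI treats non-lazy mutation and non-uniform initialization, and Section VII concludes.

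## II. Related Work

Three lines of research are relevant to the results or to their proofs.

### A. Objective Selection and Switching

Jensen [2] switches helper-objectives during a run. The EA+RL method [3] selects objectives by reinforcement learning, and it has been studied with objectives whose usefulness changes [4]. Antipov and Doerr [5] prove that one well-timed switch between two algorithms gives an asymptotic speedup on OneMax. Bendahi et al. [6] alternate acceptance operators in phases of geometric length. The runtime results in this area concern particular functions or function classes.

Competing with the best sequence that has $s$ switches is a standard goal in online learning [7]. In that setting, losses are observed and a wrong choice does not alter the state. Here a wrong choice may destroy all progress without being noticed.

### B. Restarts and Universal Search

Kao et al. [8] interleave several algorithms in limited memory. Luby et al. [9] give a universal restart strategy, later refined by Scaman [10]. Like SaRA, these methods compete with a single algorithm. Dividing time between exponentially spaced scales, as is done below, comes from this literature.

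Universal search [11], [12] also applies to sequences of choices. Applied to switching schedules, it guesses the phase lengths and loses a factor of about $K(KT)^s$. This appears to be the best general guarantee previously available for the present problem.

### C. Timing in Markov Chains

A continuous-time Markov chain with $L$ transient states cannot keep time with relative error below $1/\sqrt L$ [13]. This suggests the square root, but an objective with $L$ values can have exponentially many states. For reversible chains, Norris et al. [14] bound the probability of a first visit at time $t$ by $O((1+\log(1/\pi(x)))/t)$, where $x$ is the starting state. Chiclana [15] shows that this logarithm cannot in general be replaced by its square root.

Thermodynamic uncertainty relations bound the precision of continuous-time chains by their entropy production [16], and they have been extended to one-way transitions [17]. The central estimate in Theorem 1 is a discrete-time version of that idea. These results concern a single chain. A sequence of objectives requires a multiplicative comparison that can be iterated. Theorem 2 provides one, in a form inspired by Wang's dimension-free Harnack inequality [18].

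## III. The Switch-and-Continue Algorithm

Let $\Omega$ be a search space of finite size $N$, and let $f_1,\dots,f_K$ be real-valued objectives on it. The target is $f_1$, and an *optimum* is a maximizer of $f_1$. As in [1], the search stops when the current individual is an optimum. The running time counts iterations, and each initialization counts as one iteration. The symbol $\log$ denotes the binary logarithm.

The underlying algorithm starts from a uniformly random point. An iteration on objective $f_i$ draws an offspring $y$ of the current individual $x$ with probability $M(x,y)$ and accepts it if $f_i(y)\ge f_i(x)$. The iteration is an *improvement* if $f_i(y)>f_i(x)$.

The mutation is always assumed to be *symmetric*, that is, $M(x,y)=M(y,x)$. It is *lazy* if $M(x,x)\ge1/4$ for all $x$. The (1+1) EA, which flips each of $n\ge2$ bits independently with probability $1/n$, has both properties. Randomized local search (RLS) flips one uniformly random bit and is not lazy. *Lazy RLS* makes an RLS iteration with probability $1/2$ and otherwise stays idle. The upper bounds allow each objective to have its own mutation operator.

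A *plan with $s$ switches* is a sequence $(i_0,t_0),\dots,(i_s,t_s)$ with positive integers $t_j$. A run of the plan initializes once and then, in phase $j$, makes $t_j$ iterations on $f_{i_j}$. The *length* of the plan is $t=1+\sum_jt_j$. If a run finds an optimum with probability $p$, then repeating the plan takes at most $t/p$ iterations in expectation. This ratio is the benchmark.

The switch-and-continue algorithm (SCA) is shown in Fig. 1. It guesses only the order of magnitude of each phase length and draws the length itself from a geometric distribution.

```
1:  function SCA(f_1, ..., f_K)
2:      loop                                   — one meta-iteration
3:          x ← a uniformly random point
4:          if x is an optimum then return x
5:          draw b ≥ 1 with probability 2^(-b) / (b ln 2)
6:          repeat                             — one phase
7:              draw i from 1 ... K and a from 1 ... b uniformly
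8:              τ ← 2^a
9:              draw k ≥ 0 with probability (1/τ)(1 - 1/τ)^k
10:             for k iterations do
11:                 x ← the result of one iteration on f_i from x
12:                 if x is an optimum then return x
13:             end for
14:         until a fair coin shows heads
15:     end loop
16: end function
```

Fig. 1. The switch-and-continue algorithm

### A. An Example

One switch can already give an exponential gain. Consider lazy RLS on $\{0,1\}^n$ with even $n$. Let $f_1$ be the indicator of $0^{n/2}1^{n/2}$, and let $f_2$ count ones. Let $f_3(0^i1^{n-i})=n+1+i$ for $0\le i\le n/2$, and let $f_3$ count zeros outside this ridge.

Each objective alone is ineffective:

- On $f_1$, each iteration finds the optimum with probability at most $2^{-n}$.
- On $f_2$, by symmetry, a whole run finds it with probability at most $1/\binom n{n/2}$.
- On $f_3$, a run must first reach one of $O(n^2)$ points on or next to the ridge. A run that maximizes the number of zeros visits a given point with $k\ge n/2-1$ ones with probability at most $2^{-n}\sum_{j\ge k}\binom nj/\binom nk=O(n2^{-n})$.

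Hence SaRA needs $2^n/n^{O(1)}$ iterations. In contrast, $O(n\log n)$ iterations on $f_2$ followed by $O(n^2)$ iterations on $f_3$ succeed with constant probability. Theorem 3 below gives SCA an expected running time of $O(n^{5/2}\log^{7/2}n)$.

## IV. Fixed and Geometric Phase Lengths

In this section, $t$ and $\tau$ are integers with $1\le t<\tau\le2t$, and $r=1-1/\tau$. For a nonnegative matrix $P$ with row sums at most one, its *geometric average* is

$$G=\frac1\tau\sum_{k\ge0}r^kP^k.$$

Since $r^t\ge1/e$, the following holds entrywise:

$$P^t\le e\tau\,G.\tag{1}$$

The factor $e\tau$ corresponds to guessing $t$ exactly. The aim is to replace it by a factor that depends on $\tau$ only logarithmically.

### A. Reversible Chains

**Theorem 1.** *Let $P$ be a nonnegative matrix on a finite set, with row sums at most one and diagonal entries at least $1/4$. Assume that $\pi(x)P(x,y)=\pi(y)P(y,x)$ for positive weights $\pi$, and use the inner product and norm of $\ell^2(\pi)$. Then, for all functions $\varphi,g\ge0$ and all $H\ge\ln(e\tau)$,*

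$$\langle\varphi,P^tg\rangle\le180\sqrt H\,\langle\varphi,Gg\rangle+e^{-H}\|\varphi\|\,\|g\|.$$

*Proof:* By continuity, one may assume $g>0$. If $\langle\varphi,Gg\rangle\le e^{-2H}\|\varphi\|\|g\|$, the claim follows from (1). Assume the opposite inequality.

*Step 1: a Doob transform.* Put $h=\tau Gg$, so that $h=g+rPh$. Since $P$ is a contraction of $\ell^2(\pi)$, one has $\|h\|\le\tau\|g\|$. Define

$$Q(x,y)=\frac{rP(x,y)h(y)}{h(x)},\qquad\nu=\frac{\pi h^2}{\|h\|^2},\qquad\varphi_0=\frac{\|h\|^2}{\langle\varphi,h\rangle}\cdot\frac\varphi h.$$

The matrix $Q$ is reversible with respect to the probability measure $\nu$. Its diagonal entries are at least $1/8$, and its row deficits are $\kappa=1-Q1=g/h$. Writing $\nu(v)$ for the mean of $v$ under $\nu$, one has

$$\nu(\varphi_0)=1,\qquad\nu(\varphi_0^2)=\frac{\|h\|^2\|\varphi\|^2}{\langle\varphi,h\rangle^2}\le e^{4H}.$$

The quantity to be bounded is

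$$D=\nu(\varphi_0\,Q^t\kappa)=\frac{r^t\langle\varphi,P^tg\rangle}{\tau\langle\varphi,Gg\rangle}.\tag{2}$$

*Step 2: three telescoping sums.* Put $\varphi_k=Q^k\varphi_0$ and $u_k=Q^k1$, and note that $0\le u_k\le1$.

Complete each row $Q(x,\cdot)$ to a probability distribution by adding a state at which all $\varphi_k$ and $u_k$ vanish. Let $\operatorname{Var}$ and $\operatorname{Ent}$ denote variance and entropy under this distribution, viewed as functions of $x$. Here $\operatorname{Ent}Y=E[Y\ln Y]-E[Y]\ln E[Y]$. With $\psi(a)=(1+a)\ln(1+a)$,

$$\operatorname{Var}u_k=Q(u_k^2)-u_{k+1}^2,\qquad\operatorname{Ent}(1+\varphi_k)=Q\psi(\varphi_k)-\psi(\varphi_{k+1}).$$

By reversibility, $\nu(Qv)=\nu(v)-\nu(\kappa v)\le\nu(v)$ for $v\ge0$. This gives

$$\sum_{k=0}^t\nu(\kappa\varphi_k)\le1,\tag{3}$$

$$\sum_{k=0}^t\nu\big(\operatorname{Ent}(1+\varphi_k)\big)\le\nu(\psi(\varphi_0))\le2\ln\frac{3+e^{4H}}2\le8H.\tag{4}$$

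The middle step of (4) is Jensen's inequality for the probability measure $(1+\varphi_0)\nu/2$. Moreover,

$$\nu(\varphi_k\operatorname{Var}u_{t-k})=\nu(\varphi_{k+1}u_{t-k}^2)-\nu(\varphi_ku_{t-k+1}^2)$$

and $\nu(\operatorname{Var}u_k)\le\nu(u_k^2)-\nu(u_{k+1}^2)$. Both expressions telescope, so

$$\sum_{k=0}^t\nu\big((1+\varphi_k)\operatorname{Var}u_{t-k}\big)\le2.\tag{5}$$

*Step 3: bounding $D$.* Fix $k\in\{0,\dots,t\}$. Write $u=u_{t-k}$, $w=\sqrt{1+\varphi_k}$ and $c_{xy}=\nu(x)Q(x,y)=c_{yx}$. Since $\kappa=(I-Q)1$,

$$D=\nu\big(\varphi_k(I-Q)u\big)=\nu(\kappa\varphi_ku)+\frac12\sum_{x,y}c_{xy}\big(w(x)^2-w(y)^2\big)\big(u(x)-u(y)\big).$$

Use $(w(x)+w(y))^2\le2w(x)^2+2w(y)^2$ and the Cauchy–Schwarz inequality. The last term is at most

$$\Big(\sum_{x,y}c_{xy}(w(x)-w(y))^2\Big)^{1/2}\Big(\sum_{x,y}c_{xy}\,w(x)^2(u(x)-u(y))^2\Big)^{1/2}.$$

A variance is half the mean squared difference of two independent samples. Since $Q(x,x)\ge1/8$, every function $v$ therefore satisfies

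$$\sum_yQ(x,y)(v(x)-v(y))^2\le8(\operatorname{Var}v)(x).$$

Also $\operatorname{Var}w\le\operatorname{Ent}(w^2)$. To see this, average the inequality $a\ln(a/m)-a+m\ge(\sqrt a-\sqrt m)^2$ with $a=w^2$ and $m=E[w^2]$. Consequently,

$$D\le\nu(\kappa\varphi_k)+8\sqrt{\nu\big(\operatorname{Ent}(1+\varphi_k)\big)\;\nu\big((1+\varphi_k)\operatorname{Var}u_{t-k}\big)}.$$

Summing over $k$, and applying Cauchy–Schwarz and (3)–(5), yields

$$(t+1)D\le1+8\sqrt{16H}\le33\sqrt H.$$

The claim follows from (2), because $r^{-t}\le e$, $\tau\le2t$ and $66e<180$. ■

### B. Elitist Algorithms

An elitist algorithm is not reversible, and different objectives have no common equilibrium. The next theorem removes all reference to an equilibrium.

Let $P$ be the transition matrix of the underlying algorithm on an objective $f$, and let $G$ be its geometric average. For an integer $L\ge1$, let $P^{[t]}(x,y)$ be the probability of moving from $x$ to $y$ in $t$ iterations with fewer than $L$ improvements. Measures are row vectors, and their powers are taken pointwise. The unweighted norms are denoted by $|\cdot|_1$ and $|\cdot|_2$.

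**Theorem 2.** *Let the mutation be lazy and symmetric. Let $0<\varepsilon\le1$ and $H\ge L\ln(32\tau^2/\varepsilon)$, and put $\gamma=1/H$ and $\Lambda=360e^5\sqrt H$. For every measure $\mu\ge0$ with $|\mu|_1\le1$, there is a measure $\mu'$ such that*

$$0\le\mu'\le\mu P^{[t]},\qquad|\mu P^{[t]}-\mu'|_1\le\varepsilon,\qquad(\mu')^{1+\gamma}\le\Lambda\,(\mu^{1+\gamma})G.$$

*Proof:* *Step 1: a reversible approximation.* Write $P=S+U$, where $U(x,y)=M(x,y)$ if $f(y)>f(x)$ and $U(x,y)=0$ otherwise. The matrix $S$ is symmetric. By the symmetry of $M$, the probability of a rejection at $x$ is $z(x)=\sum_yU(y,x)$. Thus $S(x,x)=M(x,x)+z(x)$.

Attach an improvement counter to the state. On $\Omega\times\{0,\dots,L-1\}$, let $\hat P$ move from $(x,j)$ to $(y,j)$ with probability $S(x,y)$. If $j<L-1$, let it also move to $(y,j+1)$ with probability $U(x,y)$.

Put $\eta=\varepsilon/(32\tau^2)$. Obtain $\tilde P$ from $\hat P$ by changing each row $(x,j)$ with $j\ge1$ as follows. Add a transition to $(y,j-1)$ with probability $\eta U(y,x)$ for every $y$, and subtract $\eta z(x)$ from the diagonal. Then $\tilde P$ satisfies the assumptions of Theorem 1 with $\pi(x,j)=\eta^{-j}$.

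Let $\hat G$ and $\tilde G$ be the corresponding geometric averages. For a matrix $A$ on the enlarged space, write $[A](x,y)=\sum_jA((x,0),(y,j))$. Then $[\hat P^t]=P^{[t]}$ and $[\hat G]\le G$.

Each row of $\hat P^k-\tilde P^k$ has $\ell^1$-norm at most $2k\eta$. With absolute values taken entrywise, the matrix

$$F=\big[\,|\hat P^t-\tilde P^t|\,\big]+e\tau\big[\,|\hat G-\tilde G|\,\big]$$

therefore has row sums at most $2\tau\eta+2e\tau^2\eta\le\varepsilon/4$.

For a measure $\xi\ge0$ and a function $g\ge0$ on $\Omega$, put $\varphi(x,j)=\xi(x)\mathbf 1_{j=0}$ and $\hat g(x,j)=g(x)$. Then $\langle\varphi,A\hat g\rangle=\xi[A]g$, and

$$\|\varphi\|=|\xi|_2,\qquad\|\hat g\|\le\eta^{-L/2}|g|_2\le e^{H/2}|g|_2.$$

For every integer $j\ge0$,

$$\langle\varphi,\tilde P^t\hat g\rangle\le\min\{180\sqrt{jH},\,e\tau\}\,\langle\varphi,\tilde G\hat g\rangle+e^{-jH}\|\varphi\|\|\hat g\|.$$

For $j\ge1$ this follows from Theorem 1 and (1). For $j=0$ it holds because $\tilde P$ is a contraction. Returning to $\Omega$ gives

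$$\xi P^{[t]}g\le180\sqrt{jH}\;\xi Gg+e^{(1/2-j)H}|\xi|_2|g|_2+\xi Fg.\tag{6}$$

*Step 2: splitting by magnitude.* Let $\rho=\mu P^{[t]}$, and let $B$ be the set of points where $\rho^{1+\gamma}>\Lambda(\mu^{1+\gamma})G$. It suffices to show that $\rho(B)\le\varepsilon$, since $\mu'$ can then be the restriction of $\rho$ to the complement of $B$.

For integers $l$ and $k$, define:

- $\mu_l$, the restriction of $\mu$ to $\{e^{lH}\le\mu<e^{(l+1)H}\}$, with mass $\alpha_l=|\mu_l|_1$;
- $g_k$, the indicator of $B\cap\{e^{kH}\le\rho<e^{(k+1)H}\}$, with $\beta_k=\rho g_k$.

Then $\sum_l\alpha_l\le1$ and

$$\rho(B)=\sum_k\beta_k=\sum_{k,l}\mu_lP^{[t]}g_k\le1.$$

Apply (6) to each pair $(\mu_l,g_k)$ with $d=l-k+4$ and $j=\max\{d,0\}$. The three terms are summed separately.

For the first term, use $\sqrt j\le e^d$ and $e^l\mu_l\le\mu_l^{1+\gamma}$. By the definition of $B$, its sum over $l$ is at most

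$$180e^{4-k}\sqrt H\,(\mu^{1+\gamma})Gg_k\le\frac{180e^{4-k}\sqrt H}{\Lambda}\,\rho^{1+\gamma}g_k\le\frac{\beta_k}2.$$

The last step uses $\rho^\gamma<e^{k+1}$ on the support of $g_k$.

For the second term, use $|\mu_l|_2^2\le e^{(l+1)H}\alpha_l$ and $|g_k|_2^2\le e^{-kH}\beta_k$. The term is at most $e^{-(1+|d|/2)H}\sqrt{\alpha_l\beta_k}$. For each fixed $d$, Cauchy–Schwarz gives $\sum_k\sqrt{\alpha_{k+d-4}\beta_k}\le1$. Since $e^{-H}\le\varepsilon/128$, the total is at most

$$e^{-H}\sum_{d\in\mathbb Z}e^{-|d|H/2}\le3e^{-H}\le\varepsilon/4.$$

The third terms sum to at most $\mu F1\le\varepsilon/4$. Altogether, $\rho(B)\le\rho(B)/2+\varepsilon/2$, as required. ■

## V. The Price of a Switch

### A. Upper Bound

Call a run of a plan *$L$-successful* if it finds an optimum and every phase completed before that contains fewer than $L$ improvements. If each objective takes at most $L$ values, every successful run is $L$-successful.

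**Theorem 3.** *There is an absolute constant $C$ with the following property. Let the underlying algorithm have uniform initialization and lazy symmetric mutation. Suppose that a plan with $s$ switches and length $t$ is $L$-successful with probability at least $p>0$, and put $T=t/p$. Then the expected running time of SCA is at most*

$$CKT\log^2T\cdot\big(CK\sqrt L\,\log^{3/2}T\big)^s.$$

*Proof:* In the analysis, runs and meta-iterations are continued even after an optimum is found.

Let $\mu_0$ be the uniform distribution, and let $P_j$ be the transition matrix in phase $j$ of the plan. Let $g_j(x)$ be the probability that this phase, started at $x$, visits an optimum, where the starting point counts as visited. By the union bound, there is an index $j\le s$ with

$$\mu_0P_0^{[t_0]}\cdots P_{j-1}^{[t_{j-1}]}g_j\ge\frac p{s+1}.$$

Put $b=\lceil\log t\rceil$. For each phase $k$, let $\tau_k$ be the smallest power of two that exceeds $t_k$, so that $\tau_k\le2^b<2t$. Let $G_k$ be the corresponding geometric average of $P_k$. Choose

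$$\varepsilon=\frac p{2(s+1)^2},\qquad H=L\ln\frac{128t^2}\varepsilon.$$

Since $s+1\le t$ and $T\ge2$, one has $H\le L\ln(256T^4)\le12L\ln T$. Take $\gamma$ and $\Lambda$ as in Theorem 2.

For $k<j$, let $\mu_{k+1}$ be the measure that Theorem 2 produces from $\mu_k$ for phase $k$. Each step discards mass at most $\varepsilon$, so

$$\mu_jg_j\ge\frac p{s+1}-j\varepsilon.$$

Let $\lambda_k=\mu_0G_0\cdots G_{k-1}$ be the distribution obtained with geometric phase lengths. It satisfies

$$\lambda_k\ge\Lambda^{-k}N^\gamma\mu_k^{1+\gamma}.\tag{7}$$

Indeed, (7) is an equality for $k=0$, and the induction step is the last inequality of Theorem 2.

The points with $\mu_j(x)<\varepsilon/N$ carry mass at most $\varepsilon$. At every other point, $(N\mu_j(x))^\gamma\ge\varepsilon^\gamma\ge1/e$. The size of the search space thus cancels:

$$\lambda_jg_j\ge\frac{\mu_jg_j-\varepsilon}{e\Lambda^j}\ge\frac p{2e(s+1)\Lambda^j}.$$

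Now consider one meta-iteration of SCA.

- It draws the value $b$ with probability at least $1/(2tb)$.
- It has at least $j+1$ phases with probability $2^{-j}$.
- Given these events, its first $j+1$ phases use the objectives of the plan and the scales $\tau_0,\dots,\tau_j$ with probability $(Kb)^{-j-1}$.

In that case, phase $j$ starts from the distribution $\lambda_j$. Independently of its starting point, it lasts at least $t_j$ iterations with probability $(1-1/\tau_j)^{t_j}\ge1/e$. Using $j\le s$ and $s+1\le2^s$, a meta-iteration succeeds with probability at least

$$\frac1{4e^2KTb^2\,(4Kb\Lambda)^s}.\tag{8}$$

A meta-iteration has two phases on average. If it draws the value $b'$, each phase has mean length below $2^{b'+1}/b'$. Its expected cost is therefore at most

$$1+\sum_{b'\ge1}\frac{2^{-b'}}{b'\ln2}\cdot\frac{2^{b'+2}}{b'}<11.$$

Meta-iterations are independent and identically distributed. By Wald's identity, the expected running time is at most $11$ divided by (8). Finally, $b=O(\log T)$ and $\Lambda=O(\sqrt{L\log T})$. ■

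The algorithm does not depend on the plan, so Theorem 3 holds for all plans and all $L$ simultaneously. For $s=0$, Markov's inequality recovers the guarantee of SaRA up to a factor of $O(\log^2T)$.

### B. Lower Bound

A *black-box algorithm* may query arbitrary points. Each query costs one unit and reveals all $K$ objective values, as well as whether the point is an optimum. The algorithm may be randomized, has unlimited memory, and knows the family from which the problem is taken.

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Let $K\ge2$, $s\ge1$ and $L\ge C(s+1)\log(KL)$. Let the underlying algorithm on $\{0,1\}^n$ be one of the following:*

- *RLS or lazy RLS, with $n\ge C(s+1)\log(KL)$;*
- *the (1+1) EA, with $n\ge CL(s+1)^2\log^2(KL)$.*

*Then there are a number $T\le C^{s+1}nL$ and a finite family of problems, each with $K$ objectives that take at most $L$ values, such that:*

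1. *every problem has a plan with $s$ switches and $t/p\le T$;*
2. *every black-box algorithm needs at least $cKT(cK\sqrt L)^s$ queries in expectation on some problem of the family.*

*Proof:* In each phase, the individual will advance along a path of length $\Theta(L)$. Its position is predictable to within $O(\sqrt L)$, so the switching time can select one of $\Theta(\sqrt L)$ exits. The next objective then selects one of $K-1$ continuations.

Put

$$R=\lceil\sqrt L\rceil,\qquad\omega=6R+3,\qquad W=\lfloor L/(4\omega)\rfloor,\qquad\ell=\lceil\log K\rceil.$$

A large $C$ makes $L$ and $n$ large. In particular, $W=\Omega(\sqrt L)$.

*Step 1: the search space.* The cube with $2k$ bits contains an induced path that starts at zero and has $2^{k+1}-1$ vertices. This is the long path construction [19]: take the previous path with suffix $00$, then its last vertex with suffix $01$, then the reversed path with suffix $11$. Fix an induced path $c_0=0,c_1,\dots,c_{W\omega}$ on $2\lceil\log L\rceil$ bits.

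A *block* consists of these bits and $\ell$ pairs of selector bits. Consider the selector strings that consist of pairs from $\{01,10\}$ followed by pairs $00$. They form an induced binary tree of depth $\ell$. Assign distinct leaves to the $K$ objectives.

*Route $i$* starts at the zero block, descends the selector tree to leaf $i$, and then follows $c_1,\dots,c_{W\omega}$. The union of the routes is an induced tree. The vertex of route $i$ with path part $c_{w\omega}$ is its *exit number $w$*, for $1\le w\le W$. No two exits are adjacent.

The *body* consists of $s+1$ blocks. It is *valid* if it is zero, or if its last nonzero block lies on a route and all earlier blocks are exits. Flipping a bit in one of those earlier blocks makes the body invalid. The valid bodies therefore form an induced tree, in which the routes of the next block start from each exit.

The *control string* consists of the body and a two-bit *gate*. It has $m=O((s+1)\log(KL))$ bits, and the other $n-m$ bits are *free*. For large $C$, one has $m\le n/2$, and also $n\ge Lm^2$ in the case of the (1+1) EA.

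*Step 2: the objectives.* Define $f_i$ as a function of the control string. In the table, $v$ is the last nonzero block of a valid body.

| Gate | Body | $f_i$ |
|---|---|---|
| $00$ | any body with $k$ ones | $m-1-k$ |
| $01$ | zero | $m$ |
| $11$ | zero | $m+\omega$ |
| $11$ | valid, with $v$ on route $i$ at depth $\delta\ge1$ | $m+\omega+\delta$ |
| $11$ | valid, with $v$ on another route and path part $c_k$, $k\ge1$ | $m+1+((k-1)\bmod\omega)$ |

In all other cases, $f_i=0$. For large $C$, all values lie in $\{0,\dots,L-2\}$.

A *label* is a sequence $\sigma=(i_0,w_0,\dots,i_{s-1},w_{s-1},i_s)$ of objectives and exit numbers with $i_j\ne i_{j+1}$. Put $w_s=W$.

The *track* of $\sigma$ is the following path of control strings. It starts at zero and passes the gates $01$ and $11$. Then, for $j=0,\dots,s$, it follows route $i_j$ in block $j$ up to exit $w_j$. Number the positions of the track from $0$, and let $E_j$ be the position of this exit. Different labels have different track ends.

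The objectives have the following property:

(∗) Among the flips of one control bit, $f_{i_j}$ accepts exactly the step forward along the track at positions $E_{j-1}-6R-1,\dots,E_j-1$. For $j=0$, the range is $0,\dots,E_0-1$. At position $E_s$, the objective $f_{i_s}$ accepts no such flip.

At positions $0$, $1$ and $2$, this can be read from the table. At later positions, flipping a gate bit or making the body invalid gives the value $0$. The remaining neighbors are checked in three cases.

- At positions $E_{j-1}-6R-1,\dots,E_{j-1}-1$, the predecessor has a value smaller by one and the successor has a value larger by one.
- At $E_{j-1}$, the value is $m+\omega$. The first vertex of route $i_j$ in the next block has value $m+\omega+1$, and all other neighbors have values below $m+\omega$.
- On route $i_j$, the value increases with depth, and selector vertices off the route have value $0$. Entering the next block from an exit gives at most $m+\omega+1$, which is below the current value.

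Let $r=\lceil\log(nL)\rceil$, which is at most $n/4$ for large $C$. Choose $r$ disjoint groups of $d=\lfloor n/(2r)\rfloor$ free bits, so that $n/4\le rd\le n/2$. The *signature* of a string is the vector of the parities of these groups.

There is one problem for each label $\sigma$ and each $z\in\{0,1\}^r$. It is obtained by raising $f_1$ to $L-1$ on the strings that have signature $z$ and whose control string is the end of the track of $\sigma$. These strings are its optima.

*Step 3: a good plan.* A run on the problem $(\sigma,z)$ can be coupled with a run on the unmodified objectives until the former succeeds. It therefore suffices to make the latter visit an optimum of $(\sigma,z)$.

For the (1+1) EA, condition on the event that no mutation during the plan flips two or more control bits. The mutations remain independent and identically distributed. In all three algorithms, an iteration now proposes to flip any given control bit, and no other control bit, with probability $q$. Here $1/q$ equals $n$ for RLS, $2n$ for lazy RLS, and $n+m-1$ for the EA. In each case it is an integer not exceeding $2n$.

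The plan uses the objectives $i_0,\dots,i_s$ with

$$t_0=\frac{E_0-3R-1}q,\qquad t_j=\frac{E_j-E_{j-1}}q\quad(0<j<s),\qquad t_s=132nL.$$

Its length is at most $133(s+1)nL$.

With probability $1/4$, the initial gate is $00$. In that case, each one-bit of the body is cleared when its flip is first proposed, and no other control flip is accepted before the body is zero. Position $0$ is thus reached within $R/q$ iterations with probability at least $1-me^{-R}\ge1/2$. From then on, within the ranges in (∗), each iteration advances the position with probability $q$.

Call phase $j<s$ *good* if it ends within distance $3R$ of position $E_j-3R-1$ without leaving its range in (∗). The next phase then starts inside its own range.

Given that position $0$ is reached at a particular time not exceeding $R/q$, the advance in phase $0$ is governed by a binomial variable. Its mean is within $R$ of $E_0-3R-1$, and its variance is at most $L\le R^2$. By Chebyshev's inequality, phase $0$ is good with probability at least $3/4$.

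For $0<j<s$, the corresponding binomial variable has the integer mean $E_j-E_{j-1}$ and variance at most $R^2$. An integer mean of a binomial distribution is also a median [20]. Together with Chebyshev's inequality, this shows that the deviation from the mean lies in each of $[0,2R]$ and $[-2R,0]$ with probability at least $1/4$. A deviation opposite in sign to the current offset keeps the offset within $3R$. Hence phase $j$ is good with probability at least $1/4$, given any good history.

In the last phase, at most $L$ forward steps remain. They take at most $2nL$ iterations in expectation, after which the control string stays fixed. The signature is uniform at that moment, because the free bits start uniform and their values influence neither the flipped positions nor acceptance.

The signature then performs a random walk on the group $\mathbb Z_2^r$. For a nonempty $A\subseteq\{1,\dots,r\}$, let $\theta_A$ be the eigenvalue of the corresponding character. For the three algorithms, $1-\theta_A$ equals

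$$\frac{2|A|d}n,\qquad\frac{|A|d}n,\qquad(1-mq)\Big(1-\big(1-\tfrac2n\big)^{|A|d}\Big),$$

respectively. Each is at least $|A|d/(2n)\ge|A|/(8r)$.

The eigentime identity [21] states that, in an irreducible reversible chain, the expected hitting time of a target drawn from the stationary distribution is the sum of $1/(1-\theta)$ over the nontrivial eigenvalues. By translation invariance, the expected time to hit $z$ from a uniform start is therefore

$$\sum_{A\ne\emptyset}\frac1{1-\theta_A}\le16r\sum_{k=1}^r\frac1{k+1}\binom rk\le32\cdot2^r\le64nL.$$

By Markov's inequality, the last phase succeeds with probability at least $1/2$.

It remains to remove the conditioning for the EA. A mutation flips two or more control bits with probability at most $m^2/(2n^2)\le1/(2nL)$. The conditioning event thus has probability at least $e^{-133(s+1)}$. In all cases, $t/p\le T:=C_1^{s+1}nL$ for an absolute constant $C_1$.

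*Step 4: every algorithm is slow.* The family contains $B=K(K-1)^sW^s2^r$ problems, and their sets of optima are pairwise disjoint. Until it queries an optimum, an algorithm sees only the unmodified objectives. Once its random bits are fixed, it therefore follows the same query sequence on every problem until it succeeds.

Each query solves at most one problem, so the average number of queries over the family is at least $B/2$. This remains true after averaging over the random bits. Since $K-1\ge K/2$, $W=\Omega(\sqrt L)$ and $2^r\ge nL$, one has $B/2\ge cKT(cK\sqrt L)^s$ for a suitable $c$. ■

## VI. The Impact of Laziness and Initialization

Theorem 3 assumes lazy mutation and uniform initialization. Either assumption can be dropped at the cost of a weaker bound.

**Theorem 5.** *The bound of Theorem 3 remains valid in each of the following cases, with the stated change.*

1. *The mutation is symmetric but not necessarily lazy, and $\sqrt L\log^{3/2}T$ is replaced by $L\log^2T$.*
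2. *The plan and SCA use the same arbitrary initial distribution, and $\sqrt L$ is replaced by $\sqrt{L+\log N}$.*

*Proof:* For the first case, note that laziness was needed only in Step 3 of the proof of Theorem 1. In the notation of that proof, $(I-Q^2)1=\kappa+Q\kappa\ge\kappa$. Hence, for $0\le k\le t$,

$$D\le\nu\big(\varphi_k(I-Q^2)u_{t-k}\big)=\nu(\kappa\varphi_ku_{t-k})+\nu\big(\operatorname{Cov}(\varphi_k,u_{t-k})\big),$$

where the covariance refers to the completed rows of $Q$.

Apply the entropy inequality $E[YZ]\le\operatorname{Ent}Y+E[Y]\ln E[e^Z]$ with $Y=1+\varphi_k$ and $Z=u_{t-k}-E[u_{t-k}]$. Since $|Z|\le1$, one has $e^Z\le1+Z+Z^2$, and so

$$\operatorname{Cov}(\varphi_k,u_{t-k})\le\operatorname{Ent}(1+\varphi_k)+(1+\varphi_{k+1})\operatorname{Var}u_{t-k}.$$

Sum over $k$ and use (3), (4) and (5), the last with $t+1$ in place of $t$. This gives $(t+1)D\le3+8H\le33H$, so Theorem 1 holds with $H$ in place of $\sqrt H$. In the proof of Theorem 2, the estimate $j\le e^d$ replaces $\sqrt j\le e^d$ and gives $\Lambda=360e^5H$. The proof of Theorem 3 is otherwise unchanged.

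For the second case, add $\ln N$ to $H$ in the proof of Theorem 3. Every probability distribution satisfies $\mu_0\ge\mu_0^{1+\gamma}$, so (7) holds without the factor $N^\gamma$. At the points with $\mu_j(x)\ge\varepsilon/N$, one now has $\mu_j(x)^\gamma\ge1/e$. The rest of the proof is the same. ■

## VII. Conclusion

A parameter-free algorithm with one individual in memory can compete with every fixed schedule of objectives. For elitist (1+1) algorithms with uniform initialization and lazy symmetric mutation, it loses a factor of $K$ for the first objective and $K\sqrt L$ for each switch, up to logarithms of the schedule's running time. Under the size conditions of Theorem 4, learning, populations and parallel runs can improve this worst case only by constant and logarithmic factors per phase.

Three questions remain open. The logarithmic factors have not been shown to be necessary. For RLS without idle steps, the price of a switch has only been located between $K\sqrt L$ and $KL$, up to logarithms. Finally, the competitors considered here choose their switching times in advance, and the price of matching a competitor that reacts to observed objective values has not been determined.
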